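\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[a4paper, total={6.5in, 8.75in}]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{rem}{Remark}[section]
\newtheorem{Def}{Definition}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\vep}{\varepsilon}
\newcommand{\diag}{\operatorname{diag}}

\begin{document}

\begin{center}
{\Large\bf A Short Proof of the Error Bound for Two Stage Corrected Least Squares with Measurement Error or Missing Covariates}\\[.3cm]
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
This paper gives a short, self-contained proof of the main theorem of Kaul, Koul, Chawla and Lahiri (2016), which bounds the $\ell_2$ error of corrected least squares after correlation screening. The original proof controls the score uniformly over all sparse directions. We show that it is enough to control its Euclidean norm on the true support and its individual coordinates. One elementary inequality supplies both bounds and also justifies the screening step. The argument uses no covering nets and no enumeration of submodels, and one calculation serves both additive noise and missing covariates. The resulting bound has explicit constants, holds at finite sample sizes, and allows the number of retained covariates to depend on the data.
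\end{abstract}
\noindent{\bf Keywords:} Corrected Least Squares, Screening, Measurement Error, Missing Data.

\section{Introduction}

When the covariates of a linear model are recorded with error or are partly missing, the least squares criterion must be corrected for bias. Loh and Wainwright (2012) studied the corrected criterion with an $\ell_1$ penalty and obtained an $\ell_2$ error of order $\sqrt{s\log p/n}$, for $n$ observations on $p$ covariates of which $s$ are relevant. Kaul, Koul, Chawla and Lahiri (2016), henceforth KKCL, instead screen the covariates and minimize the unpenalized criterion over those retained. Their main result, Theorem 5.1, bounds the error by a multiple of $\sqrt{s/n}+\sqrt{\hat m\log p/n}$, where $\hat m$ counts the irrelevant covariates retained. Thus only false positives cost a logarithm.

Their proof adapts the analysis of refitting by Belloni and Chernozhukov (2013). It starts from a quoted Bernstein inequality (their Lemma 7.1). Two covering arguments follow, each with union bounds over a net, over supports and over support sizes (Lemmas 7.3 and 7.4). These give a uniform deviation bound (Lemma 5.1), which is turned into an expansion of the criterion (Lemma 7.5). The deviation bound and the screening theorem are each proved separately for the two noise models. We know of no later proof of the theorem. The nearest general approach, that of Kuchibhotla et al.\ (2018), works directly with the normal equations, but again calls for deviation bounds that are uniform over submodels.

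The proof given here is simpler in three respects. First, if the selected set $\hat T$ contains the true support $T$, then the error is governed by the score $\xi$ restricted to $\hat T$, and
\begin{equation}\label{split}
\|\xi_{\hat T}\|_2^2\le \|\xi_T\|_2^2+\hat m\,\|\xi\|_\infty^2 .
\end{equation}
Neither norm on the right involves the selected set, and the two terms already give the two terms of the rate. Second, one lemma bounds $\|\xi_T\|_2$, the coordinates of $\xi$ and the screening statistics. It is proved in a few lines from the inequalities of Jensen and Markov. Third, after a rescaling the two noise models share one formula for the score, so the proofs need no case distinction.

The individual devices are known, and our contribution is the reduction of the theorem to them. Measuring the noise in $\ell_2$ on the support and in $\ell_\infty$ elsewhere is familiar from multi-stage penalized regression, see Zhang (2010). The screening argument is the usual one, as in Genovese et al.\ (2012) and KKCL. Rosenbaum and Tsybakov (2010) rewrite missing entries as additive noise, and the diagonal form of the correction appears in Lounici (2014). Our lemma is a vector Bernstein inequality. Its scalar steps are standard, and its comparison of two nested balls comes from the proof of Proposition 2 of Zhivotovskiy (2024), where it is phrased through the variational method of Catoni and coauthors. Liu, Power and Chen (2025) use a related average over the sphere.

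Sections 2 and 3 set out the models, the assumptions and the lemma. Section 4 treats screening and Section 5 states the main theorem. The appendix contains the proofs, which quote no result from the papers above.

\section{Model Setup}

The responses satisfy
\begin{equation}\label{model}
y_i=x_i'\beta_0+\vep_i,\qquad \beta_0\in\R^p,\quad \vep_i\sim{\cal N}(0,\sigma_\vep^2),\quad 1\le i\le n.
\end{equation}
In place of $x_i$ one sees a vector $z_i$, formed from $x_i$ and a noise vector $w_i$ in one of two ways.

\medskip
{\bf Additive noise:} $z_i=x_i+w_i$.

\smallskip
{\bf Missing covariates:} $z_{ij}=x_{ij}w_{ij}$, where $w_{ij}\sim\mbox{Bernoulli}(1-\rho_j)$, $1\le j\le p$.

\begin{Def}{\rm
A random vector or scalar $v$ is {\it $\sigma$-sub-Gaussian} if $Ee^{u'v}\le e^{\sigma^2\|u\|_2^2/2}$ for every nonrandom $u$.}
\end{Def}

The triples $(x_i,w_i,\vep_i)$ are independent, as are the three members of each triple. Each $x_i$ is $\sigma_x$-sub-Gaussian, with mean zero and covariance $\Sigma_x$.

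\section{Notation, Assumptions and Conventions}

Write $T$ for the support of $\beta_0$ and $s$ for its cardinality, with $1\le s<p$. Subscripts that are index sets denote subvectors and submatrices, $\|\cdot\|_0$ counts nonzero entries, and $\ominus$ is entrywise division. Asymptotic statements refer to the regime of KKCL, in which $s,p\to\infty$ and $s\log p=o(n)$.

To treat the models together, set $\rho_j=0$ under additive noise, and in both models put
\[
\tilde z_{ij}=z_{ij}/(1-\rho_j),\qquad \tilde w_i=\tilde z_i-x_i,\qquad \rho_{\max}=\max_j\rho_j .
\]

\noindent{\large\bf Assumptions:}

\smallskip
\noindent{\bf (A1) Additive errors:} Each $w_i$ is $\sigma_w$-sub-Gaussian, with mean zero and covariance $\Sigma_w$. We let $\sigma_z$ be any number for which the $z_i$ are $\sigma_z$-sub-Gaussian, for example $(\sigma_x^2+\sigma_w^2)^{1/2}$.

\smallskip
\noindent{\bf (A2) Missing covariates:} We have $\rho_{\max}<1$ and $Ew_iw_i'=M$, where $M_{jj}=1-\rho_j$ and $M_{jl}=(1-\rho_j)(1-\rho_l)$ for $j\ne l$. (This moment identity is implicit in the use of $M$ by KKCL.)

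\smallskip
Under either assumption $E(\tilde z_i\mid x_i,\vep_i)=x_i$. Moreover, $\tilde z_i$ is $\sigma$-sub-Gaussian and $\tilde w_i$ is $\tau$-sub-Gaussian, where
\[
(\sigma,\tau)=(\sigma_z,\sigma_w)\ \mbox{ under (A1)},\qquad
\sigma=\tau=\frac{\sigma_x}{1-\rho_{\max}}\ \mbox{ under (A2)}.
\]
To check this under (A2), condition on $w_i$. Each of the two vectors is then $x_i$ multiplied by a fixed diagonal matrix whose entries are at most $(1-\rho_{\max})^{-1}$ in absolute value.

The corrected Gram matrix $\Gamma$ is $n^{-1}\sum_i z_iz_i'-\Sigma_w$ under (A1) and $(n^{-1}\sum_i z_iz_i')\ominus M$ under (A2). With the convention $\Sigma_w=0$ under (A2), this matrix and the corrected correlation vector $\hat\gamma$ are given in both models by
\begin{equation}\label{pair}
\Gamma=\frac1n\sum_{i=1}^n\Big\{\tilde z_i\tilde z_i'-\diag\big(\rho_j\tilde z_{ij}^2\big)_{j\le p}\Big\}-\Sigma_w,
\qquad \hat\gamma=\frac1n\sum_{i=1}^n\tilde z_iy_i,
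\end{equation}
because $(1-\rho_j)\tilde z_{ij}^2=z_{ij}^2/(1-\rho_j)$. By construction, $E\Gamma=\Sigma_x$ and $E\hat\gamma=\Sigma_x\beta_0$. The noise levels for screening and for estimation are, respectively,
\[
R_0=\sigma(\sigma_\vep+\sigma_x\|\beta_0\|_2),\qquad R=\sigma(\sigma_\vep+\tau\|\beta_0\|_2).
\]

\noindent{\bf (A3) Separation:} For a fixed constant $k>1$,
\[
\max_{j\notin T}|(\Sigma_x\beta_0)_j|+24R_0\sqrt{\frac{k\log p}{n}}<\min_{j\in T}|(\Sigma_x\beta_0)_j| .
\]
This comprises (A3i) and (A3ii) of KKCL. They leave the numerical factor unspecified, and their proof needs it to be large enough for a union bound over $p$ coordinates. Here it is made explicit, and the reader may take $k=2$ throughout.

\smallskip
\noindent{\bf Lower-RSE$(a)$:} For every $m\le a$,
\[
\kappa(m):=\inf\big\{\delta'\Gamma\delta\ :\ \|\delta\|_2=1,\ \|\delta_{T^c}\|_0\le m\big\}>0 .
\]

All the averages that we need are built from products of sub-Gaussian variables. Say that a random variable has {\it weight at most $K$} if it is a finite sum $\sum_l\alpha_l\eta_l\zeta_l$, where the $\alpha_l$ are constants with $\sum_l|\alpha_l|\le K$, and the $\eta_l,\zeta_l$ are $1$-sub-Gaussian and arbitrarily dependent. Weights add under sums, and the product of a $\sigma$-sub-Gaussian and a $\tau$-sub-Gaussian variable has weight at most $\sigma\tau$.

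\begin{lem}\label{conc}
Let $V_1,\dots,V_n$ be independent random vectors in $\R^d$ such that $u'V_i$ has weight at most $K$ for every $i$ and every unit vector $u$. Then, for $0<t\le n$,
\[
P\bigg(\Big\|\frac1n\sum_{i=1}^n(V_i-EV_i)\Big\|_2>12K\sqrt{\frac tn}\bigg)\le 2^de^{-t}.
\]
\end{lem}

The main theorem uses this lemma only with $d=1$ and $d=s$.

\section{Step 1: Model Selection}

The correlation screening method {\bf CS} ranks the numbers $|\hat\gamma_j|$ in decreasing order, with ties broken by any rule, and retains the set $\hat T$ of indices of rank at most $a_n$. Let $\hat m$ be the cardinality of $\hat T\setminus T$. We take $a_n\ge s$, as KKCL do implicitly, since otherwise $\hat T$ cannot contain $T$.

\begin{thm}\label{screen}
Assume (A1) or (A2), together with (A3), and let $n\ge k\log p$. With probability at least $1-2p^{1-k}$, we have $T\subseteq\hat T$ and $\hat m\le a_n-s$ for all $a_n\ge s$.
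\end{thm}

\section{Step 2: Estimation}

The two stage estimator is
\begin{equation}\label{est}
\tilde\beta=\operatorname*{arg\,min}_{\beta\in\R^p:\ \beta_{\hat T^c}=0}\Big\{\tfrac12\beta'\Gamma\beta-\hat\gamma'\beta\Big\},
\end{equation}
and the score at the true parameter is $\xi=\hat\gamma-\Gamma\beta_0$. For $0<c_3\le1$ and a universal constant $D\ge1$, KKCL express their rate through
\[
e_n(m,c_3)=\sqrt{\frac{m\log p}{n}}+\sqrt{\frac{(m+s)\log D}{n}}+\sqrt{\frac{m+s+\log(1/c_3)}{n}} .
\]
Their theorem assumes the deviation condition
\begin{equation}\label{dc}
|\delta'\xi|\le c_0r\|\beta_0\|_2\,e_n(m,c_3)\,\|\delta\|_2\qquad\mbox{whenever }\|\delta_{T^c}\|_0\le m,
\end{equation}
and most of their proof is spent on verifying it. We therefore prove the error bound both with and without this condition.

\begin{thm}\label{main}
Assume (A1) or (A2), together with (A3). Let $0<c_3\le1$ and
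\[
n\ge\max\{k\log p,\ 2s+\log(1/c_3)\}.
\]
There is an event of probability at least $1-4p^{1-k}-c_3e^{-s}$ on which the following holds for every $a_n\ge s$ such that $\Gamma$ satisfies lower-RSE$(a_n)$. The minimizer (\ref{est}), with $\hat T$ chosen by {\bf CS}, exists and is unique, and it obeys these bounds.
\begin{enumerate}
\item[(i)] If (\ref{dc}) holds at $m=\hat m$ for some constants $c_0$ and $r$, then
\[
\|\tilde\beta-\beta_0\|_2\le\frac{c_0r\|\beta_0\|_2}{\kappa(\hat m)}\,e_n(\hat m,c_3).
\]
\item[(ii)] Whether or not (\ref{dc}) holds,
\[
\|\tilde\beta-\beta_0\|_2\le\frac{24R}{\kappa(\hat m)}\sqrt{\frac{2s+\log(1/c_3)+k\hat m\log p}{n}}
\le\frac{24\sqrt{2k}\,R}{\kappa(\hat m)}\,e_n(\hat m,c_3).
\]
\end{enumerate}
\end{thm}

Part (i) is Theorem 5.1 of KKCL. Indeed, the condition on $n$ holds eventually because $s\log p=o(n)$, and our probability exceeds their $1-c_1e^{-c_2\log p}-6c_3e^{-s}/(1-1/e)$ with $c_1=4$ and $c_2=k-1$. Lower-RSE is a hypothesis of their theorem too.

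Part (ii) takes the place of their verification of (\ref{dc}). In both models the value of $r$ in their Lemma 5.1 equals $\sigma(\sigma_\vep+\tau)$, so $R\le r\max(1,\|\beta_0\|_2)$. For $\|\beta_0\|_2\ge1$, part (ii) therefore gives their bound, with their $r$, without assuming (\ref{dc}). For small $\beta_0$ the use of $R$ is a correction, see Remark \ref{small}.

\begin{cor}
Assume (A1) or (A2), together with (A3). If $a_n\ge s$, $R=O(1)$ and $P(\kappa(a_n)\ge\kappa_0)\to1$ for a constant $\kappa_0>0$, then
\[
\|\tilde\beta-\beta_0\|_2=O_P\bigg(\sqrt{\frac sn}+\sqrt{\frac{(a_n-s)\log p}{n}}\bigg).
\]
\end{cor}

This is part (ii) with $c_3=1$, combined with $\hat m\le a_n-s$ and $\kappa(\hat m)\ge\kappa(a_n)$. The choices $a_n=O(s)$, $a_n/s\to1$ and $a_n=s$ give the three rates in Corollary 5.1 of KKCL, the last being the oracle rate $\sqrt{s/n}$.

\begin{rem}{\rm
The event in Theorem \ref{main} does not depend on $a_n$, and $a_n=O(s)$ is not required. Hence $a_n$ may be chosen from the data, provided that $a_n\ge s$. The proof uses {\bf CS} and (A3) only to obtain $T\subseteq\hat T$. It applies to any other selection rule on the event that $T\subseteq\hat T$ and $\kappa(\hat m)>0$.}
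\end{rem}

\begin{rem}\label{small}{\rm
Two points in the original verification of (\ref{dc}) need repair, and part (ii) avoids both.

First, (\ref{dc}) can fail for small $\beta_0$. Take $z_i=x_i\sim{\cal N}(0,I)$ and $\sigma_\vep=1$, and let the nonzero coefficients equal $50\sqrt{k\log p/n}$. Then $\|\beta_0\|_2\to0$, and (A3) holds for large $n$. Given the $\vep_i$, the vector $\xi=n^{-1}\sum_ix_i\vep_i$ is ${\cal N}(0,n^{-2}\sum_i\vep_i^2\,I)$, so $n\|\xi_T\|_2^2/s\to1$ in probability. But for fixed $c_0$, $r$ and $c_3$, condition (\ref{dc}) at $m=0$ would require $\|\xi_T\|_2=o(\sqrt{s/n})$.

Second, for missing covariates KKCL bound $|\delta'(A\ominus M)\beta_0|$ by $(1-\rho_{\max})^{-2}|\delta'A\beta_0|$, where $A$ is the centered Gram matrix. The latter quantity can vanish while the former does not. The diagonal term in (\ref{pair}) accounts for the entrywise division exactly.}
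\end{rem}

\section{Appendix}

\subsection{Proofs for Section 3}

\noindent{\bf Proof of Lemma \ref{conc}.} The case $K=0$ is trivial, so rescale to $K=1/3$. If $\eta$ is $1$-sub-Gaussian and $g$ is an independent standard normal variable, then
\[
Ee^{\eta^2/3}=Ee^{\sqrt{2/3}\,g\eta}\le Ee^{g^2/3}=\sqrt3<2 .
\]
Let $u$ be a unit vector and $Y=u'V_i=\sum_l\alpha_l\eta_l\zeta_l$. Then $|Y|\le\sum_l|\alpha_l|(\eta_l^2+\zeta_l^2)/2$, which is a convex combination of $0$ and the variables $\eta_l^2/3$, $\zeta_l^2/3$. Hence $Ee^{|Y|}\le2$. For $0\le\theta\le1$, the exponential series now gives
\[
Ee^{\theta Y}\le1+\theta EY+\theta^2E(e^{|Y|}-1)\le e^{\theta EY+\theta^2}.
\]
By independence, $S=\sum_i(V_i-EV_i)$ satisfies
\begin{equation}\label{mgf}
Ee^{v'S}\le e^{n\|v\|_2^2}\qquad\mbox{for }\|v\|_2\le1 .
\end{equation}

Put $\lambda=\sqrt{t/n}\le1$, and let $B$ be the ball of radius $\lambda$ about the origin in $\R^d$. It contains the ball $B_S$ of radius $\lambda/2$ about $\lambda S/(2\|S\|_2)$, where we take the center to be $0$ if $S=0$. The volumes satisfy $|B|=2^d|B_S|$, so Jensen's inequality on $B_S$ yields
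\[
e^{\lambda\|S\|_2/2}\le\frac1{|B_S|}\int_{B_S}e^{v'S}\,dv\le\frac{2^d}{|B|}\int_Be^{v'S}\,dv .
\]
As $B$ is nonrandom, (\ref{mgf}) shows that the right side has expectation at most $2^de^{t}$. By Markov's inequality, $P(\|S\|_2>4n\lambda)\le2^de^{t-2n\lambda^2}=2^de^{-t}$. This is the claim, since $12K=4$. \hfill$\Box$

\subsection{Proofs for Section 4}

\noindent{\bf Proof of Theorem \ref{screen}.} The summand $\tilde z_{ij}y_i=\tilde z_{ij}\vep_i+\tilde z_{ij}(x_i'\beta_0)$ of $\hat\gamma_j$ has weight at most $R_0$. Apply Lemma \ref{conc} to each coordinate, with $d=1$ and $t=k\log p$. Outside an event of probability at most $2p^{1-k}$,
\[
\|\hat\gamma-\Sigma_x\beta_0\|_\infty\le12R_0\sqrt{k\log p/n}.
\]
Then (A3) gives $\min_{j\in T}|\hat\gamma_j|>\max_{j\notin T}|\hat\gamma_j|$. So $T$ occupies the first $s$ ranks, and both assertions follow. \hfill$\Box$

\subsection{Proofs for Section 5}

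\noindent{\bf Proof of Theorem \ref{main}.} By (\ref{model}) and (\ref{pair}), $\xi=n^{-1}\sum_iV_i+\Sigma_w\beta_0$, where the independent vectors $V_i$ are given by
\[
u'V_i=(u'\tilde z_i)\,\vep_i-(u'\tilde z_i)(\tilde w_i'\beta_0)+\sum_{j=1}^p\rho_ju_j\beta_{0j}\,\tilde z_{ij}^2,\qquad u\in\R^p .
\]
Since $E\xi=0$, we have $\xi=n^{-1}\sum_i(V_i-EV_i)$. For a unit vector $u$, the first two terms together have weight at most $R$. By the Cauchy--Schwarz inequality, the last has weight at most $\rho_{\max}\sigma^2\|\beta_0\|_2$. This is also at most $R$, because $\rho_{\max}\sigma\le\tau$ in both models.

Thus Lemma \ref{conc} applies with $K=2R$ to any fixed set of coordinates. Use it on $T$ with $t=2s+\log(1/c_3)$, and on each single coordinate with $t=k\log p$. Outside an event of probability at most $c_3e^{-s}+2p^{1-k}$,
\begin{equation}\label{score}
\|\xi_T\|_2\le24R\sqrt{\frac{2s+\log(1/c_3)}{n}},\qquad \|\xi\|_\infty\le24R\sqrt{\frac{k\log p}{n}} .
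\end{equation}

Work on the event where (\ref{score}) and the conclusion of Theorem \ref{screen} both hold. It has the stated probability and does not depend on $a_n$. Since $\hat m\le a_n$, the eigenvalues of $\Gamma_{\hat T\hat T}$ are at least $\kappa(\hat m)>0$. Hence (\ref{est}) has a unique solution, and it satisfies $(\Gamma\tilde\beta-\hat\gamma)_{\hat T}=0$. As $T\subseteq\hat T$, the error $\delta=\tilde\beta-\beta_0$ is supported in $\hat T$, and $(\Gamma\delta)_{\hat T}=\xi_{\hat T}$. Therefore
\[
\kappa(\hat m)\|\delta\|_2^2\le\delta'\Gamma\delta=\delta'\xi .
\]
Bounding $\delta'\xi$ by (\ref{dc}) proves (i). Bounding it by $\|\delta\|_2\|\xi_{\hat T}\|_2$, and inserting (\ref{score}) in (\ref{split}), proves the first inequality of (ii). The second holds because $2s+\log(1/c_3)+k\hat m\log p\le2kn\,e_n(\hat m,c_3)^2$. \hfill$\Box$

\section*{References}
\begin{enumerate}
\item Belloni, A. and Chernozhukov, V. (2013). Least squares after model selection in high-dimensional sparse models. {\it Bernoulli}, {\bf 19}, 521--547.

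\item Genovese, C., Jin, J., Wasserman, L. and Yao, Z. (2012). A comparison of the lasso and marginal regression. {\it J. Mach. Learn. Res.}, {\bf 13}, 2107--2143.

\item Kaul, A., Koul, H.L., Chawla, A. and Lahiri, S.N. (2016). Two stage non-penalized corrected least squares for high dimensional linear models with measurement error or missing covariates. arXiv:1605.03154.

\item Kuchibhotla, A.K., Brown, L.D., Buja, A., George, E.I. and Zhao, L. (2018). Uniform-in-submodel bounds for linear regression in a model free framework. arXiv:1802.05801.

\item Liu, Z., Power, S. and Chen, Y. (2025). A new proof of sub-Gaussian norm concentration inequality. arXiv:2503.14347.

\item Loh, P. and Wainwright, M.J. (2012). High-dimensional regression with noisy and missing data: Provable guarantees with nonconvexity. {\it Ann. Statist.}, {\bf 40}, 1637--1664.

\item Lounici, K. (2014). High-dimensional covariance matrix estimation with missing observations. {\it Bernoulli}, {\bf 20}, 1029--1058.

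\item Rosenbaum, M. and Tsybakov, A.B. (2010). Sparse recovery under matrix uncertainty. {\it Ann. Statist.}, {\bf 38}, 2620--2651.

\item Zhang, T. (2010). Analysis of multi-stage convex relaxation for sparse regularization. {\it J. Mach. Learn. Res.}, {\bf 11}, 1081--1107.

\item Zhivotovskiy, N. (2024). Dimension-free bounds for sums of independent matrices and simple tensors via the variational principle. {\it Electron. J. Probab.}, {\bf 29}, 1--28. Numbering as in arXiv:2108.08198.
\end{enumerate}

\end{document}
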